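# Composing Proof Transformations for Rule-Based Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimiser for Datalog ontologies applies many rewritings in a row. A proof under the final rules must be carried back through all of them before it can serve as an explanation. Ivliev, Krötzsch and Marx specify a single such step by an interpretation in Monadic Second-Order Logic (MSO). We ask what a pipeline of these steps can achieve, for programs with one output predicate and no constants or facts among their rules. If all steps have dimension one, a pipeline of any length can be replaced by one MSO interpretation, whose output may contain unused nodes, and proofs can be recovered in logarithmic space. The collapse to one interpretation can fail once a step has dimension two. With unrestricted dimension, three steps undo *every* sound rewriting in which the original or the rewritten program is linear. The same holds whenever rewritten proofs of height $h$ have original counterparts of tree size $2^{\mathrm{poly}(h)}$. A sound rewriting that three steps cannot undo would separate PTime from LogSpace.

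## 1 Introduction

A Datalog reasoner that is asked why a fact holds can answer with a proof tree. The tree refers to the rules that the reasoner actually evaluates, and these often result from optimisations such as minimisation [15], folding and unfolding [13], or filter propagation [9]. Ivliev, Krötzsch and Marx [11] recently posed the problem of translating such a tree back to the rules that the user wrote. They specify translations by MSO interpretations, in which output nodes are $k$-tuples of input nodes for a fixed *dimension* $k$. They show that these *MSO proof transformations* allow proofs to be recovered in logarithmic space.

Their framework treats one rewriting at a time, whereas optimisers apply several in sequence. This matters because a proof transformation reads a tree but writes a directed acyclic graph (DAG). The DAG must be unfolded before the next transformation can be applied, possibly at exponential cost. It is therefore unclear what the reversibility of each step implies for the whole sequence.

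**Example 1.** Suppose that we ask for an $s$-element from which both an $a$-path and a $b$-path lead to $e$-elements. The following rules describe the paths:

$$
\begin{aligned}
r_a(x)&\leftarrow e(x) &\qquad r_a(x)&\leftarrow a(x,x'),\,r_a(x')\\
r_b(y)&\leftarrow e(y) &\qquad r_b(y)&\leftarrow b(y,y'),\,r_b(y')
\end{aligned}\tag{1}
$$

The original program $\Pi_2$ also records which path ends first. It consists of (1) and the following rules, for $q\in\{\mathsf{le},\mathsf{ge}\}$:

$$
\begin{aligned}
\mathsf{goal}&\leftarrow s(x),\,q(x,x) &\qquad q(x,y)&\leftarrow a(x,x'),\,b(y,y'),\,q(x',y')\\
\mathsf{le}(x,y)&\leftarrow e(x),\,r_b(y) &\qquad \mathsf{ge}(x,y)&\leftarrow r_a(x),\,e(y)
\end{aligned}\tag{2}
$$

A first optimisation merges $\mathsf{le}$ and $\mathsf{ge}$ into one predicate $m$, giving a program $P$. A second one gives the program $\Pi_1$, which consists of (1) and $\mathsf{goal}\leftarrow s(x),r_a(x),r_b(x)$. Once some tautologies are added to $P$, each step can be undone in MSO. No single MSO proof transformation leads from $\Pi_1$ to $\Pi_2$ (Proposition 1).

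We study which pairs of programs are connected by a *pipeline* of MSO proof transformations. Programs have one output predicate, and their rules have non-empty bodies and no constants. The answer depends on the dimension.

- **Dimension one (Section 4).** This case includes all MSO proof transformations exhibited in [11]. Every pipeline can be replaced by one MSO interpretation, if its output may contain unused nodes. The maximal arity of the original program suffices as its dimension, and this bound is optimal. A proof DAG without unused nodes can be computed in logarithmic space.
- **Arbitrary dimension (Section 5).** If $\Pi_1$ or $\Pi_2$ is linear, a pipeline from $\Pi_1$ to $\Pi_2$ exists if and only if $\Pi_1$ is contained in $\Pi_2$, and three transformations suffice. They also suffice for every containment in which $\Pi_1$-proofs of height $h$ have $\Pi_2$-proof trees of size $2^{\mathrm{poly}(h)}$. We leave open whether they suffice for all containments, but a counterexample would show that PTime is not contained in polylogarithmic space.

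The closest earlier results concern transducers. One-dimensional interpretations followed by unfolding are known as MSO transductions with sharing [1,12]. They are not closed under composition, although compositions with linear output size are again MSO transductions [7]. Similarly, MSO set interpretations on trees with polynomial output size are MSO interpretations [8]. Higher-dimensional string interpretations that define only the successor relation of their output do not compose [2, Theorem 4], and the same phenomenon lies behind Example 1.

Those results ask whether a given *function* belongs to a class. Our question differs in two respects. Any valid proof is an acceptable output, which is why the collapse in dimension one needs no bound on the output size. On the other hand, a transformation must handle *all* proofs of its source program, including those that the preceding step never produces. This rules out ordinary padding and is the main obstacle in Section 5.

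## 2 Preliminaries

We follow [11], with the simplifying assumptions on programs mentioned above.

**Syntax.** A *rule* has the form $H\leftarrow B_1,\dots,B_n$, where $n\geq 1$, the atoms contain no constants, and every variable of $H$ occurs in the body (*safety*). Bodies are lists and may repeat atoms. A *program* is a finite set of rules with finitely many *input predicates*, which occur in no head, and one further *output predicate* $o$. Programs that we compare share their input and output predicates. A program is *linear* if every body has at most one atom with a non-input predicate.

**Proofs and containment.** A *proof tree* is a finite ordered tree labelled with facts. Its leaves carry input facts, and each inner node also carries a rule, of which the node and its children form an instance. We write $\mathrm{leaf}(T)$ for the set of leaf facts of $T$. A proof is *over* a database if the database contains its leaf facts. The *height* of a tree is the number of edges on a longest branch. Unless stated otherwise, the root of a proof carries an $o$-fact.

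A *proof graph* is a finite acyclic graph with ordered children, labelled in the same way, with a designated root. Nodes that are not reachable from the root are *unused*. A *proof DAG* is a proof graph without unused nodes. Unfolding a proof graph $G$ from its root gives a proof tree $\mathrm{unfold}(G)$.

We allow repetitions in lists of children. To obtain distinct children as in [11], split each non-root node of a proof DAG into one copy for each child position at which it occurs. This is possible in logarithmic space, and in MSO without changing the dimension.

We write $\Pi\sqsubseteq\Pi'$ if, over every database, each $o$-fact with a $\Pi$-proof has a $\Pi'$-proof. We write $\equiv$ for mutual containment. For fixed $\Pi\sqsubseteq\Pi'$, the problem $\mathrm{Trans}(\Pi,\Pi')$ is to compute, from a $\Pi$-proof tree $T$, a $\Pi'$-proof DAG for the same fact over $\mathrm{leaf}(T)$. It is always solvable in polynomial time [11, Proposition 1].

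**Logic.** We use two standard results on finite trees over a ranked alphabet. Every MSO sentence is equivalent to a deterministic bottom-up tree automaton [17]. Every fixed MSO formula can be evaluated in logarithmic space [6].

**Generic proofs.** The *skeleton* of a proof tree $T$ retains only the rules at inner nodes and the predicates at leaves. A *slot* is a node together with an argument position of its fact. Let $\sim$ be the least equivalence on slots that relates all slots corresponding to the same variable in one rule application. It is MSO-definable in the skeleton. By safety, every class contains a slot of a leaf, and we *name* the class by its first such slot in pre-order.

Writing into each slot its $\sim$-class yields the *generic* proof tree $\hat T$ (compare [3] and [11, Lemma 1]). Let $\pi_T$ map each class to the constant that its slots hold in $T$. Then $\pi_T$ turns any proof for the root of $\hat T$ over $\mathrm{leaf}(\hat T)$ into one for the root of $T$ over $\mathrm{leaf}(T)$. It therefore suffices to transform generic proofs. Algorithms receive them as skeletons, written in pre-order. This makes no difference to solvability in logarithmic space.

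## 3 Pipelines

A *$k$-dimensional MSO interpretation* consists of a finite set $\mathcal C$ of components and MSO formulae that are evaluated on a skeleton with node set $V$. The formulae define a set of output nodes in $\mathcal C\times V^k$, a root, and the rule, predicate and children of each output node. For each argument position of an output node, they also define an input slot whose constant is copied there.

**Definition 1 (Pass, pipeline).** We write $\Pi\to_k\Pi'$ if some $k$-dimensional MSO interpretation maps every $\Pi$-proof tree $T$ to a $\Pi'$-proof DAG for the same fact over $\mathrm{leaf}(T)$. Such an interpretation is a *pass*. We write $\Pi\rightsquigarrow_k\Pi'$ if the output is only required to be a proof graph. An omitted index means "for some $k$". A *pipeline* is a sequence of passes $P_0\to P_1\to\dots\to P_r$.

Arrows point from the optimised program towards the original one, and both kinds imply containment.

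The relation $\Pi\to\Pi'$ holds exactly if there is an MSO proof transformation in the sense of [11]. The formulae there may also inspect constants, but we can evaluate them on $\hat T$ and apply $\pi_T$ to the result. The structure that encodes $\hat T$ is obtained from the skeleton by a one-dimensional interpretation, so MSO formulae about it translate back to the skeleton [4].

Unused nodes can be absorbed by tautologies. Let $\Pi^\circ$ extend $\Pi$ by the rule

$$o(\vec z)\leftarrow o(\vec z),\,p(\vec x)\tag{3}$$

for every predicate $p$ of $\Pi$, with pairwise distinct variables. Clearly $\Pi^\circ\equiv\Pi$.

**Lemma 1.**
1. *If $P\rightsquigarrow_k Q$, then $P\to_k Q^\circ$.*
2. *If $P\to_k Q$, then $P^\circ\to_k Q$. The same holds for $\rightsquigarrow_k$.*

*Proof.* For 1, let $w_1,\dots,w_m$ be the output nodes in the definable order that compares components first and then tuples lexicographically. Add nodes $w'_1,\dots,w'_m$ that carry the root fact. Node $w'_i$ applies rule (3) to $w'_{i+1}$ and $w_i$, where $w'_{m+1}$ is the old root. The graph remains acyclic, and every node is reachable from the new root $w'_1$.

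For 2, replace every application of (3) in the input by its first child and discard its second subtree. The result is a $P$-proof tree for the same fact. Its nodes form a definable subset of the input nodes, with definable child relations. We relativise the given interpretation to it. ∎

We can now verify Example 1.

**Proposition 1.** *The programs of Example 1 satisfy $\Pi_1\to_2P^\circ\to_1\Pi_2$, but not $\Pi_1\rightsquigarrow\Pi_2$. In particular, neither $\to$ nor $\rightsquigarrow$ is transitive.*

*Proof.* Given a $\Pi_1$-proof, keep all nodes below the root. For every pair of nodes $u,v$ with facts $r_a(c)$ and $r_b(d)$, add a node with fact $m(c,d)$. If both $u$ and $v$ use recursive rules, derive this fact by the recursive rule for $m$ from their children. Otherwise, one of the two base rules for $m$ applies. Derive $\mathsf{goal}$ from the $s$-leaf and the topmost pair. This shows $\Pi_1\rightsquigarrow_2P$.

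In a $P$-proof, the $m$-nodes form one chain. We rename $m$ to $\mathsf{le}$ or $\mathsf{ge}$ according to the rule at the bottom of the chain. Hence $P\to_1\Pi_2$, and Lemma 1 gives the pipeline.

Now suppose that $\Pi_1\rightsquigarrow\Pi_2$. Let $T_{i,j}$ be the generic $\Pi_1$-proof whose paths have lengths $i,j\geq1$. The root of a $\Pi_2$-proof over $\mathrm{leaf}(T_{i,j})$ must use $\mathsf{le}$ if $i<j$ and $\mathsf{ge}$ if $i>j$. An MSO sentence, and hence a tree automaton, therefore distinguishes the two cases. The automaton takes the same state on the $r_a$-subtrees for two even lengths $i<i'$. It then fails to distinguish $T_{i,i+1}$ from $T_{i',i+1}$, a contradiction. ∎

## 4 Pipelines of Dimension One

The transformations given in [11] for transitive closure, rule folding, filter propagation and projection pushing all have dimension one. So do proof tree homomorphisms, which replace each node by a fixed template. A pass of dimension one may enlarge the unfolded proof exponentially, so executing a pipeline step by step can be very expensive. We instead query the final tree without constructing it.

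For a proof tree $T$ and constants $\vec a=a_1,\dots,a_m$, let $T[\vec a]$ be the skeleton of $T$ with additional labels that record which slots hold which $a_i$. The next lemma adapts the known compatibility of MSO with unfolding [5] to these labels.

**Lemma 2.** *Let $\tau$ witness $P\rightsquigarrow_1Q$. For every $m$ and every MSO sentence $\psi$, there is an MSO sentence $\psi'$ such that, for all $P$-proof trees $T$ and all $m$-tuples $\vec a$,*

$$\mathrm{unfold}(\tau(T))[\vec a]\models\psi\quad\text{iff}\quad T[\vec a]\models\psi'.$$

*Proof.* Take a deterministic bottom-up automaton for $\psi$. As $\tau(T)$ is acyclic, exactly one assignment of states to its nodes respects the transitions, and this assignment induces the run on the unfolding. Since $\tau$ has dimension one, an assignment is given by one set of input nodes for each component and state. The labels of output nodes are definable in $T[\vec a]$, because their arguments are copied from definable slots. Thus $\psi'$ can state that some assignment respects the transitions and accepts at the root. ∎

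**Theorem 1.** *Let $P_0\rightsquigarrow_1P_1\rightsquigarrow_1\dots\rightsquigarrow_1P_r$, and let $k\geq1$ bound the arities of the predicates of $P_r$. Then:*
1. *$P_0\rightsquigarrow_kP_r$, and hence $P_0\to_kP_r^\circ$;*
2. *$\mathrm{Trans}(P_0,P_r)$ is solvable in logarithmic space.*

*Proof.* Let $T$ be a generic $P_0$-proof tree. Let $S$ be the $P_r$-proof tree obtained by applying the interpretations in turn, unfolding after each one. All constants of $S$ occur in $T$. A fact of $S$ is therefore named by a predicate and at most $k$ slots of $T$.

Consider an MSO property of the skeleton of $S$ with a fixed number of facts as parameters, which may test whether a node carries one of these facts. By $r$ applications of Lemma 2 and the definability of $\sim$, it is an MSO property of the skeleton of $T$ and the names of the facts. We call such properties *accessible*. They can be decided in logarithmic space from $T$.

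For 1, let $\mathrm{first}(g)$ be the first node of $S$ in post-order that carries the fact $g$. We create one output node for each fact $g$ of $S$. It has the rule of $\mathrm{first}(g)$, and its children are the facts at the children of $\mathrm{first}(g)$. The root is the root fact of $T$. All of these relations are accessible, so they define a $k$-dimensional interpretation. If $g'$ is a child of $g$, then $\mathrm{first}(g')$ precedes $\mathrm{first}(g)$. The graph is thus acyclic.

For 2, we must avoid unused nodes without solving a directed reachability problem. We keep the first occurrences, but connect them to the root along shortened branches of $S$.

Let $Y$ consist of the root and the lowest common ancestors of all pairs $\mathrm{first}(g),\mathrm{first}(g')$, including those with $g=g'$. This set is closed under lowest common ancestors. For a non-root $y\in Y$, let $y^\uparrow$ be its nearest proper ancestor in $Y$. The *segment* of $y$ is the path from $y^\uparrow$ to $y$, excluding $y^\uparrow$. By the closure property, segments are pairwise disjoint.

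For a non-root node $u$ with fact $g$, define $J(u)$ as follows. If $u$ lies on a segment, $J(u)$ is the lowest node of that segment with fact $g$. Otherwise, $J(u)=\mathrm{first}(g)$. Redirect every edge of $S$ that leads to a child $u$ to $J(u)$. This preserves all rule instances, and all edges still lead backwards in post-order. The part $G$ that is reachable from the root is therefore a proof DAG.

We can list the nodes of $G$ explicitly. On the segment of $y$, let $w_0$ be the image under $J$ of its top node. While $w_j\neq y$, let $w_{j+1}$ be the image under $J$ of the original child of $w_j$ on the segment. This sequence descends strictly and ends in $y$. Let $K$ consist of the root and all these sequences. By induction down $Y$, every node of $K$ is reachable. Conversely, a redirected edge from $K$ leads to the next member of a sequence, to the start of a sequence, or to a node $\mathrm{first}(g)\in Y\subseteq K$. Hence $K$ is the node set of $G$.

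Finally, a non-root node of $Y$ is specified by two facts. A node $w_j$ is specified by $y$, $y^\uparrow$ and its own fact. Every MSO statement about a fixed number of nodes specified in this way is accessible. In particular, we can test whether two specifications denote the same node and use the least one as its identifier. We find $y^\uparrow$ by iterating over all specifications of nodes in $Y$. For a child $u$ of a specified node, we find $J(u)$ by iterating over all segments and facts. We can thus follow each sequence in turn and print its nodes and edges, while storing only a constant number of facts. ∎

The dimension in Theorem 1 cannot be lowered, even for two steps. We show this with a $k$-digit variant of the counter in [11, Example 4].

**Example 2.** Let $k\geq2$. Program $P_2$ has the following rules for $1\leq i\leq k$, where $\vec u=u_1,\dots,u_{i-1}$ and the last two atoms of the last rule are omitted for $i=k$:

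$$
\begin{aligned}
\mathsf{goal}&\leftarrow s(x),\,r_1(x)\\
r_i(\vec u,x)&\leftarrow e(x),\,a(u_1,w_1),\dots,a(u_{i-1},w_{i-1})\\
r_i(\vec u,x)&\leftarrow a(x,y),\,r_i(\vec u,y),\,s(z),\,r_{i+1}(\vec u,x,z)
\end{aligned}
$$

Program $P_1$ keeps only the last argument of each $r_i$ and drops the atoms $a(u_j,w_j)$. Program $P_0$ is given by the displayed rules for $k=1$.

Taking $k$ copies of the input path shows $P_0\rightsquigarrow_1P_1$. To see $P_1\rightsquigarrow_1P_2$, restore the argument $u_j$ of a node from its lowest $r_j$-ancestor. The first child of that ancestor supplies the fact for $a(u_j,w_j)$. The maximal arity in $P_2$ is $k$. On a generic path with $n$ edges, every $P_2$-proof contains at least $n^k$ distinct $r_k$-facts, so $P_0\rightsquigarrow_{k-1}P_2$ fails.

## 5 Pipelines of Arbitrary Dimension

We now show that the restriction to dimension one is essential in a much stronger sense than Proposition 1 suggests. In Section 5.1, we simulate any logarithmic-space solution of $\mathrm{Trans}$ by two passes. In Section 5.2, we construct programs all of whose proofs are padded, which increases the available space. Section 5.3 combines the two constructions.

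### 5.1 Simulating Logarithmic Space

An interpretation can define the configuration graph of a logarithmic-space machine, but in general not the set of reachable configurations. Its output will contain unreachable configurations that try to prove false facts, and these nodes need valid derivations too. We therefore allow any subgoal to be discharged by a proof of the overall goal.

Let $\Pi$ be a program, and let $\vec z$ be a list of fresh variables whose length is the arity of $o$. For an atom $A=p(\vec x)$, put $A^+=p^+(\vec x,\vec z)$ with a fresh predicate $p^+$. Its intended meaning is "$p(\vec x)$ or $o(\vec z)$". We write $\mathsf{dom}(\vec x)$ for the list of all atoms $\mathsf{dom}(x_i)$. The program $\Pi^+$ consists of the following rules, for all input predicates $e$, predicates $p$, and rules $H\leftarrow B_1,\dots,B_n$ of $\Pi$:

$$
\begin{aligned}
\mathsf{dom}(x_i)&\leftarrow e(\vec x) &&\text{(dom)}\\
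o(\vec z)&\leftarrow o^+(\vec z,\vec z) &&\text{(start)}\\
H^+&\leftarrow B_1^+,\dots,B_n^+ &&\text{(apply)}\\
e^+(\vec x,\vec z)&\leftarrow e(\vec x),\,\mathsf{dom}(\vec z) &&\text{(read)}\\
p^+(\vec x,\vec z)&\leftarrow p^+(\vec x,\vec z) &&\text{(wait)}\\
p^+(\vec x,\vec z)&\leftarrow o(\vec z),\,\mathsf{dom}(\vec x)\qquad &&\text{(abort)}
\end{aligned}
$$

**Lemma 3.** *For every program $\Pi$, we have $\Pi^+\to_1\Pi$ and $\Pi^+\equiv\Pi$.*

*Proof.* The values of $\vec z$ are passed down unchanged, so all (start) nodes of a $\Pi^+$-proof carry the root fact. Select the first of them in post-order. There is no (start) node below it, and hence no (abort) node. In its subtree, keep the (apply) nodes and the first children of the (read) nodes. Contract the (start), (wait) and (read) nodes, discard the $\mathsf{dom}$-subtrees, and turn each atom $A^+$ back into $A$. This is a one-dimensional interpretation, and it yields a $\Pi$-proof tree for the root fact.

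Conversely, every $\Pi$-proof becomes a $\Pi^+$-proof by means of the first four kinds of rules. The required $\mathsf{dom}$-facts are derivable by safety. ∎

**Lemma 4.** *If $P\sqsubseteq\Pi$ and $\mathrm{Trans}(P,\Pi)$ is solvable in logarithmic space, then $P\rightsquigarrow\Pi^+$.*

*Proof.* Let $U$ be a generic $P$-proof tree for $f=o(\vec a)$, with $N\geq2$ nodes. Let $G$ be the proof DAG computed from it. For some constant $r$, it has at most $N^r$ nodes. We number them, root first, and write the numbers as $r$-tuples of nodes of $U$.

The *record* of a leaf of $G$ is the first leaf of $U$ with the same fact. The record of an inner node consists of its rule, the assignment of constants to the variables of this rule, and the numbers of its children. A record thus consists of a bounded amount of finite data and a bounded number of nodes of $U$. It is computable in logarithmic space from $U$ and the number of the node.

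Deterministic logarithmic space is simulated by deterministic two-way multi-head finite automata, which store the work tape in head positions [10]. Hence there is such an automaton on the pre-order word of $U$ that, started in a configuration $\mathrm{init}(\nu)$ displaying the number of a node $\nu$, halts in a configuration displaying the record of $\nu$. A configuration consists of a state and a fixed number of nodes of $U$. The map $\mathrm{init}$, the one-step relation and the displayed record are MSO-definable.

Let $K$ be the number of configurations. Choose a constant $d$, independent of $U$, with $N^d>N^rK$. We encode numbers $t<N^d$ by $d$-tuples of nodes, so that the predecessor function is definable. The output graph has the following nodes:

- the leaves of $U$;
- for each constant $b$ of $U$, a node $\mathsf{dom}(b)$, derived from the leaf that names $b$;
- all triples $(g,\kappa,t)$, where $g=p(\vec b)$ is a fact over the predicates of $\Pi$ and the constants of $U$, $\kappa$ is a configuration, and $t<N^d$; such a triple carries the fact $p^+(\vec b,\vec a)$;
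- a root with fact $f$, derived by (start) from $s=(f,\mathrm{init}(\nu_0),N^d-1)$, where $\nu_0$ is the root of $G$.

A triple $(g,\kappa,t)$ is derived as follows.

1. If $t>0$ and $\kappa$ has a successor $\kappa'$, we use (wait) with the child $(g,\kappa',t-1)$.
2. Suppose that $t>0$ and $\kappa$ is halting and displays a rule $H\leftarrow B_1,\dots,B_n$, an assignment $\mu$ with $\mu(H)=g$, and numbers $\nu_1,\dots,\nu_n$. We use (apply) with the children $(\mu(B_i),\mathrm{init}(\nu_i),t-1)$.
3. If $\kappa$ is halting and displays a leaf of $U$ with fact $g$, we use (read) with this leaf and the required $\mathsf{dom}$-nodes.
4. In all other cases, we use (abort) with the root and the required $\mathsf{dom}$-nodes.

This graph is MSO-definable, and every inner node is a correct rule instance, whether or not its configuration is reachable.

It remains to prove acyclicity. Edges between triples decrease $t$. A cycle must therefore pass from an (abort) node to the root, so some (abort) node would be reachable from $s$. Take a shortest path from $s$ to such a node. By induction along the path, each of its triples $(g,\kappa,t)$ belongs to a node $\nu$ of $G$ with fact $g$, and $\kappa$ lies on the run from $\mathrm{init}(\nu)$. These nodes $\nu$ follow a path in $G$, and each accounts for at most $K$ triples. Hence $t>0$ throughout. Since the automaton computes correct records, one of the cases 1–3 applies to the last triple as well. This is a contradiction. ∎

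### 5.2 Enforcing Large Proofs

To obtain more space, we insert a program whose proof trees are very large. It is not enough that the preceding pass produces large trees. The program must have no small proofs from which recovery is still difficult. Moreover, Datalog cannot force different branches of a proof to use the same witnesses. We use $c$ nested counters, each of which runs through a proof of the goal, and allow every run to use a different proof. The shallowest of these proofs will be small compared with the whole tree. To turn height into size, we duplicate subgoals as in [11, Example 2].

Let $\Pi$ be a program, let $c\geq1$, and put $F=o(\vec z)$ with $\vec z$ as before. For atoms $A_1,\dots,A_c$ over the predicates of $\Pi$, we write $[A_1,\dots,A_c]$ for the atom whose arguments are $\vec z$ followed by those of $A_1,\dots,A_c$. Its predicate is fresh and determined by the predicates of the $A_i$. The program $\Pi^{[c]}$ consists of the rules (dom) and

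$$
\begin{aligned}
F&\leftarrow[F,\dots,F] &&\text{(init)}\\
[A_1,\dots,A_{i-1},H,E_{i+1},\dots,E_c]&\leftarrow C_1,C_1,\dots,C_n,C_n,\,E_{i+1},\dots,E_c\quad &&\text{(step)}\\
[E_1,\dots,E_c]&\leftarrow E_1,\dots,E_c,\,\mathsf{dom}(\vec z) &&\text{(stop)}
\end{aligned}
$$

Here $1\leq i\leq c$, the rule $H\leftarrow B_1,\dots,B_n$ belongs to $\Pi$, and

$$C_j=[A_1,\dots,A_{i-1},B_j,F,\dots,F].$$

The $A_\ell$ range over all predicates of $\Pi$ and the $E_\ell$ over its input predicates, in both cases with distinct fresh variables. A step thus advances the last counter that has not reached an input atom, and resets all later counters. All these rules are safe.

**Lemma 5.** *For every program $\Pi$ and every $c\geq1$, we have $\Pi\rightsquigarrow_c\Pi^{[c]}$.*

*Proof.* Let $T$ be a $\Pi$-proof tree with root $v_0$. For each tuple $(v_1,\dots,v_c)$ of its nodes, create a node that carries the bracket of their facts, with $\vec z$ set to the arguments of the root. If all $v_i$ are leaves, use (stop). Otherwise, let $i$ be the largest index such that $v_i$ is an inner node. Use (step) for the rule of $v_i$, and derive both copies of $C_j$ by $(v_1,\dots,v_{i-1},w_j,v_0,\dots,v_0)$, where $w_j$ is the $j$th child of $v_i$.

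Add leaves and $\mathsf{dom}$-nodes as in Lemma 4, and derive the root by (init) from $(v_0,\dots,v_0)$. The tuple of depths increases lexicographically along edges between bracket nodes, so the graph is acyclic. ∎

**Lemma 6.** *From any $\Pi^{[c]}$-proof tree $U$ with $N$ nodes, one can compute in logarithmic space a $\Pi$-proof tree for the same fact over $\mathrm{leaf}(U)$ whose height $h$ satisfies $h^c\leq\log_2N$. In particular, $\Pi^{[c]}\equiv\Pi$.*

*Proof.* Let $f$ be the root fact. At each (step) node and for each $j$, call the copy of $C_j$ with the smaller subtree *light*, taking the first in case of a tie. Let $U'$ be the tree of nodes that are reached from the child of the root through light children. Each edge of $U'$ at least halves the size of the subtree in $U$. Hence $U'$ has height at most $\log_2N$.

The *type* of a node of $U'$ is the largest $i$ such that its $i$th atom is not an input fact, or $0$ if there is no such $i$. A node of type $i\geq1$ advances counter $i$, and the nodes of type $0$ are the leaves of $U'$.

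For $0\leq i\leq c$, an *$i$-exit* of a node $u$ is the first node of type at most $i$ on some branch of $U'$ starting at $u$. It may be $u$ itself, and it has the same first $i$ atoms as $u$. Let $d_i(u)$ be the largest distance from $u$ to an $i$-exit, and let $x_i(u)$ be the leftmost $i$-exit at this distance.

For $1\leq i\leq c$, we define a $\Pi$-proof tree $W_i(u)$ for the $i$th atom $g$ of $u$:

- If $g$ is an input fact, $W_i(u)$ is a single leaf. In this case $x_i(u)$ has type less than $i$. The fact $g$ therefore occurs in the body of its rule instance, so $g\in\mathrm{leaf}(U)$.
- Otherwise, $x_i(u)$ has type $i$ and applies a rule of $\Pi$ with head $g$. The body facts are the $i$th atoms of its light children $u_1,\dots,u_n$. Then $W_i(u)$ applies this rule to $W_i(u_1),\dots,W_i(u_n)$.

For $1\leq i\leq c+1$, call $u$ *$i$-fresh* if it is the root of $U'$ or its parent has type less than $i$. If $i\leq c$, the $i$th atom of such a node is $f$, so $W_i(u)$ proves $f$. Let $h$ be the least height of $W_i(u)$ over all $1\leq i\leq c$ and all $i$-fresh $u$. We claim that

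$$d_{i-1}(u)\geq(h+1)^{c-i+1}-1\qquad\text{for every $i$-fresh }u.\tag{4}$$

We use downward induction on $i$. The case $i=c+1$ is trivial. Let $i\leq c$ and let $u$ be $i$-fresh. A longest branch of $W_i(u)$ has $\ell\geq h$ edges. It corresponds to a path in $U'$ through

$$u=u_0,\ x_i(u_0),\ u_1,\ x_i(u_1),\ \dots,\ u_\ell,\ x_i(u_\ell),$$

where $u_{j+1}$ is a child of $x_i(u_j)$. Every $u_j$ is $(i+1)$-fresh, so $d_i(u_j)\geq(h+1)^{c-i}-1$ by induction. The last node of the path has type less than $i$, and all earlier nodes have type at least $i$. The last node is thus an $(i-1)$-exit of $u$, at distance at least

$$(\ell+1)\bigl((h+1)^{c-i}-1\bigr)+\ell\;\geq\;(h+1)^{c-i+1}-1.$$

This proves (4). For the root of $U'$ and $i=1$, we obtain $h^c\leq(h+1)^c-1\leq\log_2N$.

Subtree sizes and distances in a tree are computable in logarithmic space. So are membership in $U'$ and the maps $x_i$. Identify the nodes of $W_i(u)$ with the nodes of $U'$ at which the recursive definition is invoked. Their children are found using $x_i$. The parent of such a node is its nearest proper ancestor that equals $u$ or is a child of a node of type $i$. We can therefore traverse each $W_i(u)$ with a constant number of pointers, determine the heights, and print a tree that attains the minimum $h$.

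This also shows $\Pi^{[c]}\sqsubseteq\Pi$. The converse follows from Lemma 5. ∎

### 5.3 Three Passes

Together, the two constructions provide space polynomial in the height of the input.

**Theorem 2.** *Let $\Pi_1\sqsubseteq\Pi_2$ be programs such that $\mathrm{Trans}(\Pi_1,\Pi_2)$ is solvable in space polynomial in the height of the input skeleton. Then there are programs $P_1\equiv\Pi_1$ and $P_2\equiv\Pi_2$ with*

$$\Pi_1\to P_1\to P_2\to_1\Pi_2.$$

*Proof.* Suppose that the given algorithm uses space $O(h^c)$ on skeletons of height $h$, where $c\geq1$. Let $U$ be a $\Pi_1^{[c]}$-proof tree with $N$ nodes, and let $W$ be the tree obtained from Lemma 6. We run the algorithm on the skeleton of $W$, recomputing its symbols whenever they are read, and apply $\pi_W$ to the output. The algorithm needs space $O(h^c)=O(\log N)$. Hence $\mathrm{Trans}(\Pi_1^{[c]},\Pi_2)$ is solvable in logarithmic space. Lemmas 5, 4 and 3 now give

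$$\Pi_1\rightsquigarrow_c\Pi_1^{[c]}\rightsquigarrow\Pi_2^+\to_1\Pi_2.$$

By Lemma 1, we can take $P_1=(\Pi_1^{[c]})^\circ$ and $P_2=(\Pi_2^+)^\circ$. ∎

The space bound follows from simple conditions on the programs. For condition 3 below, we use the classical evaluation technique for small proof trees [14,18].

**Theorem 3.** *Let $\Pi_1\sqsubseteq\Pi_2$ be programs. A pipeline of three passes as in Theorem 2 exists under each of the following conditions:*
1. *$\Pi_1$ is linear;*
2. *$\Pi_2$ is linear;*
3. *there is a polynomial $q$ such that, for every $\Pi_1$-proof tree $T$ of height $h$, its root fact has a $\Pi_2$-proof tree over $\mathrm{leaf}(T)$ with at most $2^{q(h)}$ nodes;*
4. *every problem in PTime is decidable in polylogarithmic space.*

*Proof.* A skeleton of height $h$ has $2^{O(h)}$ nodes. Under condition 4, each output bit of the polynomial-time algorithm for $\mathrm{Trans}(\Pi_1,\Pi_2)$ is therefore computable in space polynomial in $h$, and Theorem 2 applies.

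Conditions 1 and 2 each imply condition 3. To see this, take a $\Pi_2$-proof tree over $\mathrm{leaf}(T)$ in which no branch repeats a fact. Its height is polynomial in the number of constants of $T$. If $\Pi_1$ is linear, $T$ has $O(h)$ constants, so this height is polynomial in $h$ and the size is $2^{\mathrm{poly}(h)}$. If $\Pi_2$ is linear, the size of the tree is linear in its height, and hence $2^{O(h)}$.

Now assume condition 3, and let $T$ be generic. A fact over its constants takes $O(h)$ bits. Let $\mathrm{size}(g)$ be the least number of nodes of a $\Pi_2$-proof tree for $g$ over $\mathrm{leaf}(T)$.

For $1\leq s\leq2^{q(h)}$, we verify $\mathrm{size}(g)\leq s$ nondeterministically. If $g\in\mathrm{leaf}(T)$, we succeed. Otherwise, we guess a rule instance with head $g$ and positive budgets for its body facts whose sum is less than $s$. We verify the body facts recursively. One with the largest budget is treated last and reuses the current stack frame. Every other budget is less than $s/2$, so there are at most $q(h)+1$ frames at any time.

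By Savitch's theorem [16], we can thus compute $\mathrm{size}(g)$, or find that it exceeds $2^{q(h)}$, in deterministic space polynomial in $h$. For each non-input fact within this bound, choose the first rule instance deriving it whose body facts all have smaller size. The facts reachable from the root fact under these choices form a proof DAG. A second application of Savitch's theorem decides this reachability in space polynomial in $h$. Theorem 2 applies again. ∎

Condition 3 holds whenever returning to the original program increases proof height at most polynomially, or proof tree size at most quasi-polynomially. Since every pipeline implies containment, we also obtain an exact characterisation.

**Corollary 1.** *If $\Pi_1$ or $\Pi_2$ is linear, the following are equivalent:*
1. *$\Pi_1\sqsubseteq\Pi_2$;*
2. *some pipeline leads from $\Pi_1$ to $\Pi_2$;*
3. *some pipeline of three passes leads from $\Pi_1$ to $\Pi_2$.*

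## 6 Conclusions and Outlook

The dimension of an MSO proof transformation governs what it guarantees inside a larger optimiser. If each rewriting is undone in dimension one, explanations for any fixed sequence of rewritings can be recovered in logarithmic space, without constructing the intermediate proofs. Without a bound on the dimension, step-by-step reversibility may guarantee nothing beyond soundness. When either end is linear, every sound rewriting factors into three steps that are individually reversible in MSO.

We have not shown that pipelines exist for all containments. Any exception must involve two non-linear programs and violate the size bound of Theorem 3. We also do not know whether two passes suffice in Corollary 1; one does not, as the proof of Proposition 1 shows with the linear program $\Pi_2$. A negative answer to either question would separate LogSpace from PTime, since otherwise Lemmas 1, 3 and 4 give two passes for every containment. Finally, it remains open whether the unused nodes in Theorem 1(1) can be avoided within MSO, without adding tautologies to the original program.
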